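# Accelerating Decentralized Online Convex Optimization without Blocking: The Optimal Trade-off between Memory and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized online convex optimization (D-OCO) with learners that gossip one vector per round and apply the same linear update in every round. For $n$ learners, spectral gap $\rho$, and horizon $T$, the optimal regret $\tilde\Theta(n\rho^{-1/4}\sqrt T)$ is attained by running accelerated gossip in blocks. Without blocking, the known bounds are $O(n^{5/4}\rho^{-1/4}\sqrt T)$ with momentum and $\tilde O(n\rho^{-1/2}\sqrt T)$ without it. We show that the cost of removing the blocks is determined by memory. If each learner stores a fixed number $k\ge2$ of vectors, the optimal regret is
$$\tilde\Theta\Big(\min\big\{n\rho^{-1/2},\ n^{1+\frac{1}{16k-24}}\rho^{-1/4}\big\}\sqrt T\Big).$$
With $O(\log n)$ vectors, a new algorithm matches the blocked regret bounds for convex and strongly convex functions, including their logarithmic factors. When $\rho$ is polynomially small in $n$, $\Theta(\log n/\log\log n)$ vectors are necessary and sufficient for nearly optimal regret. We also prove that the factor $n^{5/4}$ is real for the existing non-blocked accelerated algorithm.

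## 1. Introduction

In D-OCO, $n$ learners occupy the nodes of a network. In round $t$, learner $i$ plays a point $\mathbf x_i(t)$ of a convex set $\mathcal K\subseteq\mathbb R^d$, receives a convex loss $f_{t,i}$, and takes part in one gossip step with a given matrix $P$. Its regret is
$$R_{T,i}=\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x_i(t))-\min_{\mathbf x\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^n f_{t,j}(\mathbf x).$$

Wan et al. (2024) determined the optimal regret up to logarithmic factors. Their algorithm AD-FTGL achieves $O(n\rho^{-1/4}\sqrt{T\log n})$ for convex functions and $O(n\rho^{-1/2}\log n\log T)$ for strongly convex functions. It uses gossip with momentum, but holds back new gradients and freezes the decisions for blocks of $L=\Theta(\rho^{-1/2}\log n)$ rounds. In their Remark 1, they observe that the non-blocked choice $L=1$ may be more natural, but that their analysis then gives only $O(n^{5/4}\rho^{-1/4}\sqrt T)$.

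That remark compares upper bounds for one algorithm. It suggests a more basic question: *how much acceleration is possible if every round is treated alike?*

We answer this question for all time-invariant linear rules that gossip one vector per round, with arbitrary coefficients tuned to $n$ and $\rho$. The answer depends on the number $k$ of stored vectors, which we call registers.

- **Blocking can be removed.** Passing the gradients through $O(\log n)$ moving averages before they enter the momentum recursion recovers both bounds of AD-FTGL.
- **It cannot be removed with bounded memory.** For each fixed $k\ge 2$, the optimal regret has the extra factor $n^{1/(16k-24)}$, until standard gossip becomes the better choice. For $n\ge\rho^{-(4k-6)}$, no rule with $k$ registers improves on standard gossip by more than logarithmic factors.
- **The existing non-blocked bound is tight.** AD-FTGL with $L=1$ has regret $\tilde\Theta(n^{5/4}\rho^{-1/4}\sqrt T)$. Two registers with different coefficients already reduce $n^{5/4}$ to $n^{9/8}$, and three reduce it to $n^{25/24}$.

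Table 1 summarizes the results. A tilde hides powers of $\ell=\ln(n/\rho)$, whose exponents may depend on $k$ when $k$ is fixed.

**Table 1.** Regret divided by $\sqrt T$ for convex functions, without blocking. The previous bounds are from Wan et al. (2024).

| Rule | Previous bound | This work |
|---|---|---|
| AD-FTGL with $L=1$ | $O(n^{5/4}\rho^{-1/4})$ | $\tilde\Theta(n^{5/4}\rho^{-1/4})$ |
| best with $1$ register | $\tilde O(n\rho^{-1/2})$ | $\tilde\Theta(n\rho^{-1/2})$ |
| best with fixed $k\ge2$ | minimum of the two above | $\tilde\Theta(\min\{n\rho^{-1/2},n^{1+\frac1{16k-24}}\rho^{-1/4}\})$ |
| $O(\log n)$ registers | the same minimum | $O(n\rho^{-1/4}\sqrt{\log n})$ |

## 2. Related Work

We first review D-OCO, and then the literature on time-invariant averaging.

### 2.1 D-OCO with and without Blocking

The early algorithms of Yan et al. (2013) and Hosseini et al. (2013) use a standard gossip step in each round and have regret $O(n^{5/4}\rho^{-1/2}\sqrt T)$. Wan et al. (2024) sharpen the bound for the latter to $O(n\rho^{-1/2}\sqrt{T\log n})$, and obtain the optimal dependence on $\rho$ by blocking the accelerated gossip of Liu and Morse (2011). Recent nearly optimal algorithms for compressed communication (Yang et al., 2026) and exp-concave losses (Qiu et al., 2026) also combine acceleration with blocks.

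### 2.2 Time-invariant Averaging

Tracking an average of changing inputs is known as dynamic average consensus (Kia et al., 2019). Local prefilters have been used there for band-limited inputs (Van Scoy et al., 2016). In load balancing, the accumulation of bounded perturbations has been studied for standard diffusion (Rabani et al., 1998) and for diffusion with momentum (Muthukrishnan et al., 1998; Akbari et al., 2015).

For the asymptotic convergence rate, with only a spectral interval known, one momentum term is already optimal (Sarlette, 2016; Ugrinovskii et al., 2023). Our results show that further memory gives polynomial gains once the inputs are adversarial and the error is measured at the worst learner.

**Discussions.** Three classical ideas enter our proofs. The conformal map in Section 5.5 comes from the gain-margin problem (Tannenbaum, 1980), which Ugrinovskii et al. (2023) connect to momentum methods. The vectors in Lemma 3 are truncated eigenfunctions of a regular tree (see Figà-Talamanca and Nebbia, 1991). Lemma 5 uses the interpolation argument of Stein (1970). To our knowledge, the trade-off between memory and worst-learner error is new.

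## 3. Preliminaries

We use the assumptions of Wan et al. (2024). To simplify constants, we take $n\ge3000$ and $\rho\le1/400$.

**Assumption 1.** The matrix $P$ belongs to the set $\mathcal P$ of symmetric, doubly stochastic, positive semidefinite $n\times n$ matrices with second largest eigenvalue $\sigma=1-\rho<1$.

**Assumption 2.** The closed convex set $\mathcal K$ contains the origin and lies in the ball of radius $R$ around it. Every loss is $G$-Lipschitz and $\alpha$-strongly convex, where $\alpha=0$ is allowed.

Let $J=\mathbf 1\mathbf 1^\top/n$, $\Pi=I-J$, and $M=I-P$.

A **tracker with $k$ registers** applies the following rule to each coordinate of its inputs. Learner $i$ has a state $\mathbf r_i(t)\in\mathbb R^k$, starts from $\mathbf r_i(1)=\mathbf 0$ and $z_i(1)=0$, and on input $g_i(t)$ computes
$$\begin{aligned}
y_i(t)&=\textstyle\sum_jP_{ij}\big(\mathbf a^\top\mathbf r_j(t)+a_0g_j(t)\big),\\
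\mathbf r_i(t+1)&=A\mathbf r_i(t)+\mathbf b\,g_i(t)+\mathbf b'y_i(t),\\
z_i(t+1)&=\mathbf c^\top\mathbf r_i(t)+c_0g_i(t)+c_1y_i(t).
\end{aligned}\tag{1}$$
The real coefficients may depend on $n$, $\rho$, and $k$ only. The **error** $\mathcal E(P)$ is the supremum of
$$\Big\|\mathbf z_i(t)-\frac1n\sum_{\tau<t}\sum_j\mathbf g_j(\tau)\Big\|_2$$
over all $i$, all $t$, and all inputs of norm at most one. We write $\mathcal E=\sup_{P\in\mathcal P}\mathcal E(P)$. A tracker is **stable** if $\mathcal E(P)<\infty$ for every $P\in\mathcal P$.

A tracker gives a D-OCO algorithm through the follow-the-generalized-leader (FTGL) rule
$$\mathbf x_i(t)=\operatorname*{argmin}_{\mathbf x\in\mathcal K}\ \langle\mathbf z_i(t),\mathbf x\rangle+\Big(\frac{(t-1)\alpha}2+h\Big)\|\mathbf x\|_2^2,\qquad \mathbf g_i(t)=\nabla f_{t,i}(\mathbf x_i(t))-\alpha\mathbf x_i(t).\tag{2}$$

Standard gossip is a tracker with one register and $\mathcal E=O(\rho^{-1}\log n)$ (Wan et al., 2024, Lemma 11). AD-FTGL with $L=1$ uses two registers $r,r'$. It gossips $r$ and sets
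$$z\leftarrow(1+\theta)y-\theta r',\qquad (r,r')\leftarrow(z+g,\ r+g),\qquad \theta=\big(1+\sqrt{1-\sigma^2}\big)^{-1}.\tag{3}$$
This tracker has $\mathcal E=O(\sqrt{n/\rho})$ (Wan et al., 2024, Remark 1).

**Lemma 1** (from the proof of Theorem 6 in Wan et al., 2024). *For any tracker, rule (2) ensures*
$$R_{T,i}\le3nG\Big(\sum_{t=2}^T\frac{(G+\alpha R)\mathcal E}{(t-1)\alpha+2h}+\sum_{t=1}^T\frac{2(G+2\alpha R)}{t\alpha+2h}\Big)+nhR^2 .$$

That theorem is stated for standard gossip, but its proof needs only a bound on the distance between $\mathbf z_i(t)$ and the cumulative average input. For $\alpha=0$, optimizing $h$ gives
$$R_{T,i}\le nGR\sqrt{6(\mathcal E+2)T}.\tag{4}$$

## 4. Main Results

We first remove blocking by using logarithmic memory. We then give lower bounds for smaller memory, and a variant that matches them.

### 4.1 An Accelerated Algorithm without Blocking

Momentum turns gossip into a damped wave equation. Waves started in phase at many learners can meet at one learner and be amplified by a factor of order $\sqrt n$. Blocking avoids this by reading the state only after the waves have died out. We instead remove from the inputs the frequencies that excite them.

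**Algorithm 1: Filtered accelerated gossip (learner $i$)**

**Input:** an integer $m\ge0$, rates $\beta,\gamma\in(0,1/2]$, and a feedback gain $\epsilon\in[0,1/2]$.

**Initialization:** set the $m+2$ registers $\mathbf u_{i,1},\dots,\mathbf u_{i,m},\mathbf v_i,\mathbf w_i$ to zero.

In each round $t$:

1. Play $\mathbf x_i(t)$ and form $\mathbf g_i(t)$ by (2). Obtain $\mathbf y_i=\sum_jP_{ij}\mathbf w_j$.
2. Let $\mathbf u_{i,0}=\mathbf g_i(t)-\epsilon\mathbf v_i$. For $a=1,\dots,m$ in order, set $\mathbf u_{i,a}\leftarrow(1-\beta)\mathbf u_{i,a}+\beta\mathbf u_{i,a-1}$.
3. Set $\mathbf v_i\leftarrow(1-\gamma)\mathbf v_i+\mathbf y_i-\mathbf w_i+\gamma\mathbf u_{i,m}$, and then $\mathbf w_i\leftarrow\mathbf w_i+\mathbf v_i$.
4. If $\epsilon=0$, output $\mathbf z_i(t+1)=\mathbf w_i$. Otherwise, output
$$\mathbf z_i(t+1)=(1+\epsilon)\Big(\mathbf w_i-\mathbf v_i+\frac{1-\beta}{\epsilon\beta}\sum_{a=1}^m\mathbf u_{i,a}\Big).$$

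This is a tracker with $k=m+2$. The feedback is needed only in Section 4.3.

**Theorem 1.** *Let $r=\lceil\ln n\rceil$. Algorithm 1 with $m=2r$, $\beta=\sqrt\rho/20$, $\gamma=\beta/r$, and $\epsilon=0$ has $\mathcal E\le81r/\sqrt\rho$.*

Substituting this bound into (4), and into Lemma 1 with $h=\alpha$, gives the following.

**Corollary 1.** *Under Assumptions 1 and 2, Algorithm 1 with $O(\log n)$ registers has regret $O(n\rho^{-1/4}\sqrt{T\log n})$ for convex functions and $O(n\rho^{-1/2}\log n\log T)$ for strongly convex functions.*

### 4.2 Lower Bounds

Our lower bounds already hold for $\mathcal K=[-R,R]$ and $\alpha=0$. They concern both the error and the normalized regret
$$\mathcal R=\sup_{P\in\mathcal P}\ \liminf_{T\to\infty}\ \inf_{h>0}\ \sup_{\text{losses}}\ \max_i\frac{R_{T,i}}{nGR\sqrt T}.$$
In particular, $h$ may be tuned to $P$ and $T$. We begin with the existing non-blocked algorithm.

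**Theorem 2.** *If $\rho\le(16\ln n)^{-2}$, then tracker (3) satisfies $\min\{\mathcal E,\mathcal R^2\}=\Omega\big(\sqrt{n/\rho}\,/\ln n\big)$.*

Its regret is therefore $\Omega(n^{5/4}\rho^{-1/4}\sqrt{T/\log n})$. This is worse than using no momentum once $n\rho\gg\ln^4n$.

For general trackers, define
$$\mathcal M_1=\rho^{-1},\qquad \mathcal M_k=\min\big\{\rho^{-1},\ \rho^{-1/2}n^{1/(8k-12)}\big\}\quad(k\ge2).$$

**Theorem 3.** *Every stable tracker with $k$ registers satisfies*
$$\min\{\mathcal E,64\mathcal R^2\}\ge(2^{16}k\ln^2n)^{-4k-3}\mathcal M_k.$$

The prefactor weakens as $k$ grows. The next bound is uniform in $k$.

**Theorem 4.** *There is an absolute constant $c>0$ such that every stable tracker with $k$ registers satisfies*
$$\min\{\mathcal E,64\mathcal R^2\}\ge c\,\rho^{-1/2}\min\{\rho^{-c},n^{c/k}\}.$$

**Remark 1.** These are worst-case bounds over $\mathcal P$. The hard matrices combine a binary tree with weak uniform links that fix the spectral gap. The bounds do not apply to rules whose coefficients are designed for one particular $P$.

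### 4.3 A Low-memory Variant of Our Algorithm

To match Theorem 3, each moving average must be used twice. With $\epsilon>0$, the same $m$ registers filter both the input and the output of the momentum recursion.

**Theorem 5.** *For every $k\ge1$, there is a tracker with $k$ registers and $\mathcal E=O(k\ell^4\mathcal M_k)$. It is either standard gossip or Algorithm 1 with the parameters in (15).*

Theorems 3 and 5, together with (4), determine the trade-off.

**Corollary 2.** *For every fixed $k$, the optimal regret of rule (2) for convex functions, over stable trackers with $k$ registers and as $T\to\infty$, is $\tilde\Theta(nGR\sqrt{\mathcal M_kT})$.*

The factor $n^{1/k}$ is polylogarithmic exactly when $k=\Omega(\log n/\log\log n)$. Theorems 4 and 5 thus give a threshold.

**Corollary 3.** *Let $\rho=n^{-a}$ for a fixed $a>0$. Stable trackers with $k=k(n)$ registers can achieve $\mathcal R\le\rho^{-1/4}(\log n)^{O(1)}$ if and only if $k=\Omega(\log n/\log\log n)$.*

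AD-FTGL stores a constant number of vectors and a block counter. Corollary 3 measures how much time-invariant memory is needed to replace that counter.

## 5. Theoretical Analysis

By linearity, $z(t+1)=\sum_{\tau=0}^{t-1}q_\tau(P)g(t-\tau)$ for real polynomials $q_\tau$. Hence
$$\mathcal E(P)=\max_i\sum_{\tau\ge0}\|(q_\tau(P)-J)\mathbf e_i\|_1 .$$
Define the transfer function $H(\lambda,\xi)=\sum_\tau q_\tau(\lambda)\xi^\tau$, where $\xi$ represents a delay of one round, and put $\Delta=1-\xi$.

For a possibly two-sided series $X=\sum_\tau X_\tau\xi^\tau$ of scalars or matrices, define, using operator norms,
$$\|X\|=\sum_\tau\|X_\tau\|_\infty,\qquad\|X\|_*=\sum_\tau\|X_\tau\|_2.$$
Both are submultiplicative, and $\|X\|\le\sqrt n\|X\|_*$. Moreover,
$$\mathcal E(P)\le\|H(1,\xi)-1/\Delta\|+\|H(P,\xi)\Pi\|.\tag{5}$$
If $Q$ is a probability generating function, then $\|Q\|=1$ and $\|(1-Q)/\Delta\|$ equals its mean.

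### 5.1 Proof of Theorem 1

Let $F_\beta=\beta/(1-(1-\beta)\xi)$, which generates a geometric law with mean $1/\beta-1$, and let $F=F_\beta^m$. Steps 2 and 3 of Algorithm 1 give $v=\Delta w$ and
$$Ww=\gamma F(g-\epsilon\xi\Delta w),\qquad\text{where } W=\Delta^2+\xi(M+\gamma\Delta).\tag{6}$$
For $\epsilon=0$, we have $H=\gamma FW^{-1}$. In particular, $H(1,\xi)=F_\gamma F/\Delta$, so the first term of (5) is at most $1/\gamma+m/\beta=3r/\beta$.

On $\mathbf 1^\perp$, the eigenvalues $\mu$ of $M$ lie in $[\rho,1]$. For each of them, $W=(1-r_1\xi)(1-r_2\xi)$ with
$$r_1r_2=1-\gamma,\qquad r_1+r_2>0,\qquad(1-r_1)(1-r_2)=\mu.\tag{7}$$
Real roots must lie in $[1-\gamma,1)$, which would give $\mu\le\gamma^2<\rho$. So the roots are $\sqrt{1-\gamma}\,e^{\pm\mathrm i\varphi}$, and the coefficients of $W^{-1}$ are
$$(1-\gamma)^{\tau/2}\,\frac{\sin((\tau+1)\varphi)}{\sin\varphi}.\tag{8}$$
The ratio of sines has modulus at most $\tau+1$. Therefore $\|\gamma W^{-1}\Pi\|\le4\sqrt n/\gamma$.

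To remove the factor $\sqrt n$, write $W=\xi(M+\phi)$ with $\phi=\xi^{-1}\Delta(\Delta+\gamma\xi)$. On $\mathbf 1^\perp$,
$$H=\xi^{-1}\gamma\sum_{l=0}^{r-1}(-\phi)^lFM^{-l-1}+(-\phi)^rFM^{-r}\cdot\gamma W^{-1}.\tag{9}$$
We bound the matrix and scalar factors separately. Let $1\le l\le r$.

The matrix $e^{-tM}$ is stochastic, so
$$\|e^{-tM}\Pi\|_\infty\le\min\{2,\sqrt ne^{-\rho t}\}\le2(\sqrt ne^{-\rho t})^{l/r}\le2e^{l/2}e^{-\rho tl/r}.$$
Integrating against $t^{l-1}/(l-1)!$ gives
$$\|M^{-l}\Pi\|_\infty\le2\big(2r/(\rho l)\big)^l.$$

Next, the coefficients of $F_\beta^j$ form a negative binomial law. This law is unimodal, so $\|\Delta F_\beta^j\|$ is twice its largest atom. For $j\ge2$ and $|\omega|\le\pi$,
$$|F_\beta(e^{\mathrm i\omega})|^j=\Big(1+\frac{4(1-\beta)\sin^2(\omega/2)}{\beta^2}\Big)^{-j/2}\le\Big(1+\frac{j\omega^2}{\pi^2\beta^2}\Big)^{-1}.$$
Fourier inversion yields $\|\Delta F_\beta^j\|\le\pi\beta/\sqrt j$. This also holds for $j=1$, since $\|\Delta F_\beta\|=2\beta$.

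Take $j=\lfloor r/l\rfloor\ge r/(2l)$. Since $\gamma\le\pi\beta/\sqrt j$,
$$\|\phi F_\beta^{2j}\|\le2\pi^2\beta^2/j\le\rho l/(10r).$$
The product $F$ contains $l$ copies of $F_\beta^{2j}$, and thus $\|\phi^lF\|\le(\rho l/(10r))^l$.

The sum in (9) consequently has norm at most $\gamma(4r/\rho)\sum_{l\ge0}5^{-l}=1/(4\sqrt\rho)$. The last term has norm at most $2\cdot5^{-r}\cdot4\sqrt n/\gamma\le r/\beta$. By (5),
$$\mathcal E\le4r/\beta+1/(4\sqrt\rho)\le81r/\sqrt\rho.\qquad\blacksquare$$

### 5.2 Proof of Theorem 2

All our lower bounds pass through one quantity. For a stable tracker, let $\Gamma\in[0,\infty]$ be the smallest number such that
$$\|H(P,\xi)\mathbf v\|_\infty\le\Gamma\|\mathbf v\|_\infty,\qquad \operatorname{Re}\big[\xi\big(H(1,\xi)-1/\Delta\big)\big]\ge-\Gamma\tag{10}$$
for all $P\in\mathcal P$, all $|\xi|\le1$, and all complex $\mathbf v\perp\mathbf 1$. By stability, both expressions are absolutely convergent series on the closed disk.

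Every $\lambda\in[0,\sigma]$ is the eigenvalue of $\mathbf e_1-\mathbf e_2$ for one of the matrices
$$\sigma\big(I-a(\mathbf e_1-\mathbf e_2)(\mathbf e_1-\mathbf e_2)^\top\big)+\rho J\in\mathcal P,\qquad 0\le a\le1/2.$$
It follows that
$$|H(\lambda,\xi)|\le\Gamma\qquad\text{for }0\le\lambda\le\sigma,\ |\xi|\le1.\tag{11}$$

**Lemma 2.** *Every stable tracker satisfies $\Gamma\le\min\{\mathcal E,64\mathcal R^2\}$.*

The second lemma says that a pole close to the spectral interval must have a small residue.

**Lemma 3.** *Let $0<\vartheta\le1/8$ and $\lambda_*=\sigma(1-\zeta)\notin[0,\sigma]$, where*
$$0<\operatorname{Re}\zeta\le1/2,\qquad|\operatorname{Im}\zeta|\le\vartheta\operatorname{Re}\zeta.$$
*Suppose that for some $|\xi|\le1$, we have $H(\lambda,\xi)=b_0+b_1/(\lambda-\lambda_*)$ for all $\lambda\in[0,\sigma]$. Then*
$$|b_1|\le4\sigma|\zeta|\,\Gamma\, n^{-1/2+2\vartheta}.$$

Tracker (3) has
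$$H(\lambda,\xi)=\frac{1-\theta\xi}{1-(1+\theta)\lambda\xi+\theta\xi^2}-1 .$$
Take $\xi=e^{\mathrm i\omega}$ with $\omega=8\sqrt\rho\ln n\le1/2$. Then
$$\sigma\zeta=1-\cos\omega-\rho+\mathrm i\,\frac{1-\theta}{1+\theta}\sin\omega,\qquad|b_1|=\frac{|1-\theta\xi|}{1+\theta}\ge\frac\omega8 .$$
The real part of $\sigma\zeta$ lies in $[\omega^2/3,\omega^2/2]$, and its imaginary part lies in $(0,\sqrt{2\rho}\,\omega]$. Lemma 3 therefore applies with $\vartheta=1/\ln n$ and gives $\Gamma\ge\sqrt n/(32e^2\omega)$. Lemma 2 completes the proof. $\blacksquare$

### 5.3 Proof of Lemma 2

The inequality $\Gamma\le\mathcal E$ follows by applying $\sum_\tau(q_\tau(P)-J)\xi^\tau$ to $\mathbf v$ and to $\mathbf 1$.

For the other inequality, normalize $G=R=1$, assume $\mathcal R<\infty$, and fix $r>\mathcal R$ and $P\in\mathcal P$. Along some sequence $T\to\infty$, there are rates $\eta=1/(2h)$ for which all regrets are at most $rn\sqrt T$. The decision $x_i(t)$ is $-\eta z_i(t)$ clipped to $[-1,1]$. Put $E=\mathcal E(P)$. We test the algorithm on three loss sequences.

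*Constant losses.* For $f_{t,j}(x)=-x$, we have $x_i(t)\le\eta(t-1+E)$. The regret is at least $\frac n2\min\{T,\frac1{2\eta}-E\}$, and hence
$$1/\eta\le(4r+o(1))\sqrt T.\tag{12}$$

*Oscillating gradients with zero sum.* Let $\xi=e^{-\mathrm i\omega}\ne\pm1$, and let $\mathbf v\perp\mathbf 1$ satisfy $\|\mathbf v\|_\infty=1$ and $H(P,\xi)\mathbf v\ne0$. Feed the tracker
$$g_j(t)=\tfrac b2\operatorname{Re}(v_je^{\mathrm i\omega t}),\qquad b=\min\{1,1/(\eta E)\}.$$
No clipping occurs, and $\sum_jx_j(t)=0$. Let $I_j(t)$ be the $1/T$-neighborhood of the segment from $0$ to $x_j(t)$, and define
$$f_{t,j}(x)=g_j(t)x+\tfrac12\operatorname{dist}(x,I_j(t)).$$
These losses are convex and $1$-Lipschitz. They vanish at $0$ and have derivative $g_j(t)$ at $x_j(t)$, so they produce exactly the prescribed inputs.

Their linear parts sum to zero. Since the decisions also sum to zero,
$$\sum_j\operatorname{dist}(x_i(t),I_j(t))\ge n|x_i(t)|-\frac12\sum_j|x_j(t)|-\frac nT.$$
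The learner with the largest $\sum_t|x_i(t)|$ thus has regret at least $\frac n4\max_i\sum_t|x_i(t)|-\frac n2$.

As $t\to\infty$, we have $z(t)=\frac b2\operatorname{Re}(\xi H(P,\xi)\mathbf ve^{\mathrm i\omega t})+b\cdot o(1)$. Using $|\cos|\ge\cos^2$, we obtain
$$r\sqrt T\ge\frac{\eta bT}{16}\big(\|H(P,\xi)\mathbf v\|_\infty-o(1)\big)-\frac12 .$$
This forces $\eta\to0$, so eventually $b=1$. Then (12) gives $\|H(P,\xi)\mathbf v\|_\infty\le64r^2$.

*Identical oscillating losses.* The second condition in (10) does not involve $P$. We may therefore choose $P$ for which the previous step applies, so that $\eta\to0$. Such a matrix exists, since otherwise every $q_\tau$ would vanish on $[0,\sigma]$, hence identically, contradicting stability.

Take $f_{t,j}(x)=x\cos\omega t$ for any $\xi=e^{-\mathrm i\omega}\neq\pm1$, and put $\psi=\xi(H(1,\xi)-1/\Delta)$. Then
$$z_i(t)=\sum_{\tau<t}\cos\omega\tau+\operatorname{Re}(\psi e^{\mathrm i\omega t})+o(1).$$
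This is bounded, so no clipping occurs for large $T$. The regret against $0$ is $n\eta T(\frac14-\frac12\operatorname{Re}\psi+o(1))$. By (12), $\operatorname{Re}\psi\ge-8r^2$.

Continuity and the maximum principle extend both bounds to $|\xi|\le1$. Letting $r\downarrow\mathcal R$ finishes the proof. $\blacksquare$

### 5.4 Proof of Lemma 3

Place a complete binary tree of depth $m=\lfloor\log_2n\rfloor-1$ on some of the learners, and leave the rest isolated. The Laplacian $\mathcal L$ of this disconnected graph satisfies $0\preceq\mathcal L\preceq6I$. Write $\zeta=a(3+\mathrm iy)$, so that $0<a\le1/6$ and $|y|\le3\vartheta$. Then
$$P=\sigma(I-a\mathcal L)+\rho J\in\mathcal P.$$

Define $\varphi_0=0$, $\varphi_1=1$, and
$$2\varphi_{l+1}+\mathrm iy\varphi_l+\varphi_{l-1}=0.$$
The characteristic roots are $\mathrm i(-y\pm\sqrt{y^2+8})/4$. They are at least $\sqrt2$ apart and have modulus at most $2^{-1/2}e^{1.1\vartheta}<1$. Since $n/4<2^m\le n$,
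$$\max\{|\varphi_m|,|\varphi_{m+1}|\}\le\sqrt2\,\big(2^{-1/2}e^{1.1\vartheta}\big)^m\le3n^{-1/2+2\vartheta}.$$

Let $\mathbf v$ equal $\varphi_l$ at depth $l$ of the left subtree, $-\varphi_l$ at depth $l$ of the right subtree, and zero elsewhere. Then $\mathbf v\perp\mathbf 1$. By the recursion, $(\mathcal L-(3+\mathrm iy)I)\mathbf v$ vanishes except at the leaves, where it equals $\pm2(\varphi_{m+1}-\varphi_m)$.

Hence $\mathbf v'=(P-\lambda_*I)\mathbf v$ is orthogonal to $\mathbf 1$, is supported on the leaves, and satisfies
$$\|\mathbf v'\|_\infty\le4\sigma|\zeta|n^{-1/2+2\vartheta}.$$
The spectrum of $P$ on $\mathbf 1^\perp$ lies in $[0,\sigma]$, so $H(P,\xi)\mathbf v'=b_0\mathbf v'+b_1\mathbf v$. At the left child of the root, this vector equals $b_1$. The claim follows from (10). $\blacksquare$

### 5.5 Proof of Theorems 3 and 4

By Lemma 2, it suffices to bound $\Gamma$, which we may assume finite. We replace $\Gamma$ by $\max\{\Gamma,1\}$ for now. The plan is to show that acceleration forces a pole into the region of Lemma 3, and that $k$ registers cannot make its residue small enough.

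**The form of the transfer function.** Let $Z=\xi(I-\xi A)^{-1}$. Solving (1) gives
$$H(\lambda,\xi)=\Phi_0+\frac{\lambda\Phi_1}{1-\lambda\Phi_2},$$
where
$$\Phi_0=\mathbf c^\top Z\mathbf b+c_0,\qquad\Phi_1=(\mathbf c^\top Z\mathbf b'+c_1)(\mathbf a^\top Z\mathbf b+a_0),\qquad\Phi_2=\mathbf a^\top Z\mathbf b'.$$
We change variables to $s=(1-\xi)/(1+\xi)$, which maps the open unit disk onto the right half-plane $\mathbb H$. Each
$$p_\lambda(s)=(1+s)^k\det(I-\xi A)\,(1-\lambda\Phi_2)$$
is a nonzero polynomial in $s$ of degree at most $k$. Define
$$U=1-\sigma\Phi_2=\frac{p_\sigma}{p_0}=\rho+\sigma\frac{p_1}{p_0},\qquad D=H(1,\cdot)-H(0,\cdot)=\frac{\Phi_1}{1-\Phi_2}.$$
The function $D$ is analytic on $\mathbb H$, and $p_0p_1D$ is a polynomial of degree at most $2k$.

**Constraints on $U$.** Set $s_0=1/(14\Gamma)$. There $\xi\ge1/2$ and $1/\Delta\ge7\Gamma$, so (10) and (11) give $D(s_0)\ge4\Gamma$. In particular, $\Phi_1\not\equiv0$.

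Call $s\in\mathbb H$ *regular* if $p_0(s)\ne0$ and $\Phi_1(s)\ne0$. All but finitely many points are regular. At a regular point, (11) rules out a pole at any $\lambda\in[0,\sigma]$, which means $U(s)\notin(-\infty,0]$. Also $U(1)=1$, because $s=1$ corresponds to $\xi=0$. A nonconstant rational map is open, so $U$ omits $[-\infty,0]$ on all of $\mathbb H$.

Thus $\sqrt U$ maps $\mathbb H$ into itself and is positive on the positive axis. By the Schwarz–Pick lemma, the *slope* $\varsigma(s)=sU'(s)/U(s)$ is at most $2$ for $s>0$. Integrating from $s$ to $1$ gives $U(s)\ge s^2$ for $s\le1$.

Moreover, $H(\sigma,\cdot)-H(0,\cdot)=D(U-\rho)/U$ has modulus at most $2\Gamma$. At $s_0$, this gives $|U-\rho|\le U/2$. In summary,
$$D(s_0)\ge4\Gamma,\qquad U(s_0)\le2\rho,\qquad U(s)\ge s^2\quad(0<s\le1).\tag{13}$$
Put
$$K=2\rho/s_0^2=392\rho\Gamma^2.$$
By (13), $K\ge1$. Since $\rho\le1/400$, this implies $\Gamma>1$, so the replacement above did not change $\Gamma$.

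**Lemma 4.** *Let $0<\vartheta\le1/8$ and $\delta=2^{-13}\vartheta^2$. Suppose that $s_1\ge s_0$ satisfies $\varsigma(s_1)\ge2-\delta$ and $U(s_1)\le1/3$. Then*
$$n^{1/2-2\vartheta}\le\Big(\frac{2500}\vartheta\Big)^{2k}\Xi,\qquad\text{where }\ \Xi=\prod_{\nu}\frac{\max\{s_1,|\nu|\}}{\max\{s_0,|\nu|\}}$$
*and $\nu$ ranges over the roots of $p_0p_1$ with multiplicity.*

**The uniform bound (Theorem 4).** Take $\vartheta=1/8$, so that $\delta=2^{-19}$. If $2\rho(2K)^{2/\delta}>1/3$, then $2K>(6\rho)^{-\delta/2}$ and the theorem follows.

Otherwise, let $s_*=s_0(2K)^{1/\delta}$. By (13) and $\varsigma\le2$, we have $s_*\le1$ and $U\le1/3$ on $[s_0,s_*]$. If the slope were below $2-\delta$ on this whole interval, then
$$U(s_*)/s_*^2\le K(s_*/s_0)^{-\delta}=1/2,$$
contradicting (13). So Lemma 4 applies at some $s_1\le s_*$ and gives
$$n^{1/4}\le\big(20000\,(2K)^{1/\delta}\big)^{2k}.$$
Since $\Gamma=\sqrt{K/(392\rho)}$, Theorem 4 follows.

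**The exact exponent (Theorem 3).** Take $\vartheta=1/\ln n$, and set
$$\Lambda=8k/\delta=2^{16}k\ln^2n,\qquad B=e\Lambda^{4k}.$$
We may assume $\Gamma\le1/(56B\rho)$, since otherwise $\Gamma\ge\Lambda^{-4k-1}/\rho$ and we are done.

Call $s>0$ *clear* if no root of $p_0p_\sigma$ has modulus in $(s/\Lambda,s\Lambda)$. The other points have measure at most $4k\ln\Lambda$ with respect to $ds/s$. Let $j(s)$ be the number of roots of $p_\sigma$ of modulus below $s$, minus the corresponding number for $p_0$.

Each root $\nu$ contributes $\pm s/(s-\nu)$ to the slope. At a clear point,
$$\Big|\frac s{s-\nu}-\mathbb 1\{|\nu|<s\}\Big|\le2\min\Big\{\frac{|\nu|}s,\frac s{|\nu|}\Big\}\le\frac2\Lambda.$$
Consequently $|\varsigma-j|\le\delta/2$ at clear points, and the integral of $|\varsigma-j|\,ds/s$ over them is at most $8k/\Lambda\le1$.

Let $s_1$ be the first clear point of $[s_0,1]$ with $j\ge2$, or $s_1=1$ if there is none. We integrate the slope over $[s_0,s_1]$, using $j\le1$ at earlier clear points and $\varsigma\le2$ elsewhere. This gives
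$$s_1^2\le U(s_1)\le 2\rho B\,s_1/s_0,$$
and therefore
$$s_1/s_0\le BK,\qquad U(s_1)\le(28B\rho\Gamma)^2\le1/4.\tag{14}$$
Since $U(1)=1$, the point $s_1$ is clear with $j(s_1)\ge2$. This is impossible for $k=1$, which settles that case. For $k\ge2$, Lemma 4 applies at $s_1$, and $p_0$ has at most $k-2$ roots of modulus below $s_1$.

We claim that
$$\Xi\le\Lambda^{4k}(BK)^{2k-3}.$$
If $s_1=s_0$, then $\Xi=1$, so assume $s_1>s_0$. Call a root *small* if its modulus is below $s_1/\Lambda^2$. A small root contributes at most $s_1/s_0$ to $\Xi$, and any other root contributes at most $\Lambda^2$. By (14), the claim holds if $p_0p_1$ has at most $2k-3$ small roots.

In the remaining case, $p_1$ has $k$ small roots and $p_0$ has $k-2$. The other roots of $p_0$ have modulus at least $\Lambda s_1$. By the minimality of $s_1$, some root $\nu_*$ of $p_0p_\sigma$ has modulus exactly $s_1/\Lambda$. It is not a root of $p_0$, so $U(\nu_*)=0$ and $|\sigma p_1(\nu_*)/p_0(\nu_*)|=\rho$.

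Now move from $\nu_*$ to $s_1$. Up to a factor $e^{\pm2/\Lambda}$, the distance to a small root is multiplied by $\Lambda$, and the distance to any other root of $p_0$ is unchanged. Hence $|U(s_1)-\rho|\le2\Lambda^2\rho$, and (13) gives $(s_1/s_0)^2\le2\Lambda^2K$. Therefore
$$\Xi\le(s_1/s_0)^{2k-2}\le(2\Lambda^2K)^{k-1}\le(BK)^{2k-3},$$
which proves the claim.

Lemma 4 now yields $\sqrt n\le\Lambda^{6k+1}(BK)^{2k-3}$. Since $(6k+1)/(2k-3)\le13$, we get $K\ge n^{1/(4k-6)}/(e\Lambda^{4k+13})$. Thus
$$\Gamma\ge\Lambda^{-2k-7}\rho^{-1/2}n^{1/(8k-12)}\ge\Lambda^{-4k-3}\mathcal M_k.\qquad\blacksquare$$

### 5.6 Proof of Lemma 4

We first show that $U$ is nearly negative on an arc of radius $s_1$. The function $u(s)=\sqrt{U(s_1s)/U(s_1)}$ maps $\mathbb H$ into itself, with $u(1)=1$ and $u'(1)\ge1-\delta/2$. Put
$$z=\frac{s-1}{s+1},\qquad f(z)=\frac{u(s)-1}{u(s)+1}.$$
By Schwarz's lemma, $1-f(z)/z$ has nonnegative real part on the unit disk. Its value at zero lies in $[0,\delta/2]$. Carathéodory's inequality therefore gives $|f(z)-z|\le\delta/(1-|z|)$.

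Let $s=e^{\mathrm i(\pi/2-\psi)}$ with $\psi\in[\vartheta/32,\vartheta/16]$. Then $z$ is imaginary and $1-|z|\ge\psi/2$, so
$$|u(s)-s|=\frac{2|f(z)-z|}{|1-f(z)|\,|1-z|}\le\frac{8\delta}\psi\le\frac\vartheta{32}.$$
It follows that $|u(s)-\mathrm i|\le3\vartheta/32$ and $|u(s)^2+1|\le\vartheta/5$. Thus, on an arc $\mathcal C\subset\mathbb H$ of radius $s_1$ and angle $\vartheta/32$,
$$|U/U(s_1)+1|\le\vartheta/5 .$$

At a regular point of $\mathcal C$, the pole of $H$ in $\lambda$ is $\lambda_*=1/\Phi_2=\sigma(1-\zeta)$, where $1/\zeta=1-1/U$. The last display and $U(s_1)\le1/3$ show that $\zeta$ satisfies the conditions of Lemma 3. In its notation,
$$D=\frac{b_1}{\lambda_*(1-\lambda_*)},\qquad|\lambda_*|\ge\sigma/2,\qquad|1-\lambda_*|=|\rho+\sigma\zeta|\ge\sigma|\zeta|.$$
Hence $|D|\le11\Gamma n^{-1/2+2\vartheta}$ at regular points of $\mathcal C$, and on all of $\mathcal C$ by continuity.

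It remains to compare this with $D(s_0)\ge4\Gamma$. Write $D=N/\prod_\nu(s-\nu)$ in lowest terms. Here $\deg N\le2k$, and the poles $\nu$ are roots of $p_0p_1$ with $\operatorname{Re}\nu\le0$. So
$$|s_0-\nu|\ge\max\{s_0,|\nu|\},\qquad|s-\nu|\le2\max\{s_1,|\nu|\}\quad(s\in\mathcal C).$$

Interpolate $N$ at $2k+1$ equally spaced points spanning $\mathcal C$. Points with indices $a,b$ are at least $s_1\vartheta|a-b|/(128k)$ apart, and each is within $2s_1$ of $s_0$. Lagrange's formula gives
$$|N(s_0)|\le\frac{(512k/\vartheta)^{2k}}{(2k)!}\max_{\mathcal C}|N|\le\Big(\frac{700}\vartheta\Big)^{2k}\max_{\mathcal C}|N|.$$
Every factor of $\Xi$ is at least one, so we conclude that
$$4\Gamma\le(1400/\vartheta)^{2k}\,\Xi\cdot11\Gamma n^{-1/2+2\vartheta}.$$
This implies the lemma. $\blacksquare$

### 5.7 Proof of Theorem 5

We compare the momentum recursion with a diffusion, for which maximum-norm bounds are available. Recall $W$ from (6).

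**Lemma 5.** *There is an absolute constant $C_0\ge1$ with the following property. Let $\rho\le\gamma\le1/2$, $Y=C_0\ell^2$, and $V=\gamma(M+\gamma\Delta)^{-1}\Pi$. Then $W^{-1}\Pi$ is summable, and*
$$\|V\|\le C_0\ell\gamma/\rho,\qquad\|\Delta V\|\le Y,\qquad\|\gamma\Delta W^{-1}\Pi\|_*\le Y.$$

For $k=1$, use standard gossip. For $k\ge2$, set
$$m=k-2,\qquad\kappa=n^{1/(4m+2)},\qquad\gamma=\sqrt{\rho\kappa},\qquad\beta=\frac\gamma{8Y\kappa},\qquad\epsilon=\frac1{2Y}.\tag{15}$$
If $\gamma>1/2$, then $\mathcal M_k\ge1/(2\rho)$ and standard gossip again suffices. So assume $\gamma\le1/2$, in which case $\mathcal M_k=\sqrt{\kappa/\rho}$.

Let $\widetilde W=W+\epsilon\gamma\xi\Delta F$. By (6), $w=\gamma F\widetilde W^{-1}g$. The identity $\frac{1-\beta}\beta\sum_{a=1}^mF_\beta^a=(1-F)/\Delta$ shows that
$$\frac{1-\beta}{\epsilon\beta}\sum_{a=1}^mu_a=\frac{1-F}{\epsilon\Delta}\,g-\xi(1-F)w.$$
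Since $w-v=\xi w$, step 4 of the algorithm gives
$$H=(1+\epsilon)\Big(\xi\gamma F^2\widetilde W^{-1}+\frac{1-F}{\epsilon\Delta}\Big).\tag{16}$$
Note that the filter $F$ appears squared. The second term of (16) is scalar and contributes $O(mY/\beta)$ to (5).

On $\mathbf 1$, put $Q=\xi F_\gamma F$. The first term of (16), including its prefactor, differs from $1/\Delta$ by
$$\frac{(1+\epsilon)FQ}{\Delta(1+\epsilon Q)}-\frac1\Delta=-\frac{(1-FQ)+\epsilon Q(1-F)}{\Delta(1+\epsilon Q)}.$$
This has norm $O(1/\gamma+m/\beta)$.

On $\mathbf 1^\perp$, write $\widetilde W=W_0+\Delta^2$, where
$$W_0=\xi(M+\gamma\Delta)(I+\epsilon F\Delta V).$$
Since $\epsilon Y=1/2$, Lemma 5 and Neumann series show that $W_0$ has a summable two-sided inverse and $\widetilde W$ has a summable one-sided inverse. They satisfy
$$\|\gamma W_0^{-1}\|\le2\|V\|,\qquad\|\gamma\Delta W_0^{-1}\|\le2Y,\qquad\|\gamma\Delta\widetilde W^{-1}\|_*\le2Y.$$
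Let $X=\Delta^2W_0^{-1}$. For $l\le2m$, we have $\|F^2\Delta^l\|\le(2\beta)^l$. Multiplication by $F^2X^l$ thus scales norms by at most $(4Y\beta/\gamma)^l=(2\kappa)^{-l}$. Now expand
$$\gamma F^2\widetilde W^{-1}=\sum_{l=0}^{2m}F^2(-X)^l\,\gamma W_0^{-1}-F^2X^{2m}\,(\gamma\Delta W_0^{-1})(\Delta\widetilde W^{-1}).$$
The sum has norm at most $4\|V\|$. The last term has norm at most
$$(2\kappa)^{-2m}\cdot2Y\cdot\frac{2Y\sqrt n}\gamma=(2\kappa)^{-2m-1}\sqrt n\,\frac Y\beta\le\frac Y\beta .$$
Collecting the terms in (5), we obtain
$$\mathcal E=O(\ell\gamma/\rho+kY/\beta)=O\big(k\ell^4\sqrt{\kappa/\rho}\big).\qquad\blacksquare$$

### 5.8 Proof of Lemma 5

Let $S=\gamma(\gamma I+M)^{-1}$. Then $V=\sum_{\tau\ge0}S^{\tau+1}\Pi\,\xi^\tau$, and
$$S^{\tau+1}=\int_0^\infty e^{-xM/\gamma}\,\frac{x^\tau e^{-x}}{\tau!}\,dx.\tag{17}$$
In particular, $S$ is stochastic and $\|S^\tau\Pi\|_\infty\le\min\{2,\sqrt ne^{-\rho\tau/(2\gamma)}\}$. Summing proves the first bound.

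For the second bound, $\|e^{-zM}\|_\infty$ is at most $1$ for $z>0$ and at most $\sqrt n$ for $\operatorname{Re}z\ge0$. The three-lines theorem in $\log z$ gives $\|e^{-zM}\|_\infty\le n^{|\arg z|/\pi}$. Cauchy's estimate on $|z-t|=t/\ln n$ then gives $\|Me^{-tM}\|_\infty\le2\ln n/t$.

Since $S^\tau-S^{\tau+1}=(M/\gamma)S^{\tau+1}$, formula (17) and the spectral bound yield
$$\|S^\tau-S^{\tau+1}\|_\infty\le\min\Big\{\frac{2\ln n}\tau,\ \sqrt ne^{-\rho\tau}\Big\}\qquad(\tau\ge1).$$
Splitting the sum at $\tau=\ell/\rho$ proves $\|\Delta V\|=O(\ell^2)$.

For the last bound, use the roots in (7). They lie inside the unit disk, so $W^{-1}\Pi$ is summable. We bound the coefficients of $\Delta W^{-1}$ uniformly in $\mu$.

If the roots are real, order them so that $r_2\le\sqrt{1-\gamma}$ and $r_1\le1-\rho$. For $\tau\ge1$, the coefficient of $\xi^\tau$ in $\Delta/(1-r_1\xi)$ has modulus
$$(1-r_1)r_1^{\tau-1}\le\min\{1/\tau,(1-\rho)^{\tau-1}\}.$$
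Convolving with $(1-\gamma)^{\tau/2}$ gives a majorant with sum $O(\ell/\gamma)$.

If the roots are not real, then $0<\varphi<\pi/2$ in (8), and the coefficient is
$$(1-\gamma)^{\tau/2}\Big(\cos\tau\varphi+\big(\cos\varphi-(1-\gamma)^{-1/2}\big)\frac{\sin\tau\varphi}{\sin\varphi}\Big).$$
Its modulus is at most $(1-\gamma)^{\tau/2}(2+\gamma\tau)$, which sums to at most $8/\gamma$. Adding the two majorants proves the lemma. $\blacksquare$

## 6. Conclusion

We have determined the cost of removing blocking from accelerated D-OCO for time-invariant linear trackers. With a fixed number $k\ge2$ of registers, the optimal regret loses the factor $\min\{\rho^{-1/4},n^{1/(16k-24)}\}$, up to logarithms. With $O(\log n)$ registers, the guarantees of AD-FTGL are fully recovered.

Our lower bounds use the fact that one vector is gossiped per round, which gives the transfer function a single pole in $\lambda$. The trade-off for several gossiped vectors, and matching regret lower bounds for strongly convex functions, remain open.
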